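# A Premium Ceiling for Marginal Fairness: Sharp Bounds for Monotone Models with Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Pesenti call a premium marginally fair if it has zero derivative under a dilation of a protected attribute or of its normal score. They construct such premiums by allowing distortion weights of either sign. We study how far this can be improved when the weights must be non-negative with total mass one. Suppose that the predicted loss is monotone in $m$ protected attributes, that the dilated variables are Gaussian given the other covariates, and that the loss distribution is regular and a convex transform of the normal. We prove that the $m$ sensitivities add up to at least the excess of the premium over the Value-at-Risk at level $1-\pi$. Here $\pi$ is an orthant probability, equal to $2^{-m}$ for independent centred scores. A premium that is fair for all attributes therefore falls below the predicted loss with probability at least $\pi$. The level is optimal for every Gaussian law, and the shape condition cannot be weakened. For independent standard scores and any regular loss distribution, we also find the exact range of the total sensitivity over all monotone models. This decides which distortion risk measures can be fair and gives the least possible cost of making one fair. The main tool is a sharp Gaussian dilation inequality for increasing sets, whose extremal sets are shifted and rounded orthants.

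**Keywords.** Marginal fairness, distortion risk measures, sensitivity, Gaussian dilation inequalities, insurance

## 1. Introduction

An insurer that prices with a risk measure may have to do so without reference to protected attributes, although these attributes help to predict losses. Huang and Pesenti [7] formalize this requirement as *marginal fairness*: the premium should not react, to first order, when the distribution of a protected attribute is perturbed. They enforce it by projecting the weight function of a distortion risk measure onto the weights with zero sensitivity.

The projected weight can be negative and need not integrate to one. The resulting rule may then charge less for a larger loss and misprice a constant. One would like to keep both properties, together with a prudent level of cover. This leads to a first question: *How much can a marginally fair distortion risk measure charge?*

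Sensitivities depend on the model as well as on the risk measure, so a failure of fairness might be the fault of one prediction function. A lower bound that is to limit the method itself must hold across models. Hence a second question: *Given only the loss distribution and the number of protected attributes, how small can the sensitivity be?*

We answer both for models that are monotone in each protected attribute, under Gaussian assumptions on the perturbed variables and a regularity condition on the loss distribution. The model need not be smooth, convex, or additive. As in [7], the loss is the output of the prediction function, without noise. The results are the following.

i) *A sharp ceiling on fair premiums.* If the loss is at least as right-skewed as a normal variable, a fair distortion premium is at most $\mathrm{VaR}_{1-\pi}(Y)$, where $\pi$ is an orthant probability (Theorem 3.2). The attributes may depend on each other and on the other covariates. Neither the level nor the skewness condition can be improved (Theorem 3.3).

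ii) *The extremal models.* For independent standard scores, we identify increasing sets of given probability that are least likely after a dilation (Theorem 4.1). They yield the stochastically smallest and largest perturbed losses, for every dilation factor above one (Corollary 4.2).

iii) *An exact criterion and an exact cost.* In the setting of ii), a distortion risk measure is fair in some monotone model if and only if two explicit integrals lie on either side of zero (Theorem 4.3). We also solve the projection problem of [7] over distortion risk measures and monotone models jointly (Corollary 4.4).

For example, with independent standard scores and an exponential loss, Expected Shortfall at 95% is unfair in every monotone model with fewer than six protected attributes.

### 1.1. Related works

Discrimination-free prices based on conditional expectations were introduced in [9]. Marginal fairness [7] concerns risk measures and builds on differential sensitivity analysis [12, 15]. Miao and Pesenti [10] keep the weight function and obtain zero sensitivity by changing the probability measure. Both [7] and [10] treat a given model, whereas our bounds hold over all monotone models under a fixed measure. Hansen, Weber, and Wüthrich [6] prove lower bounds on the loss of risk adequacy under anti-discrimination constraints. Their constraints concern group composition and group premium effects rather than sensitivities.

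Our proofs belong to the study of Gaussian measures of dilated sets. The S-inequality of Latała and Oleszkiewicz [8] treats symmetric convex sets, and Nayar and Tkocz [11] treat coordinatewise symmetric ideals under certain product measures. In both cases strips are extremal. Fogarty [4] shows that enlarging a Gaussian covariance raises the tail probabilities of quasiconvex functions above their median. For monotone functions and dilations, the threshold moves from $1/2$ to $1-\pi$. We are not aware of an earlier solution of the extremal problem for increasing sets.

The ceiling rests on the Ehrhard–Borell inequality [2, 3], which was applied in [14] to convex sets that are stable under the addition of a cone. The proof of Theorem 4.1 combines two classical devices. One is isotonic regression [1], applied to a likelihood ratio. The other is the tensorization of a power inequality, known for increasing events under Bernoulli measures [5, Chapter 2]. Each gives the exact answer on a range of probabilities, and the two ranges together cover $(0,1)$.

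### 1.2. Road map

Section 2 gives the setting and a formula for the sensitivities. Section 3 states the ceiling and its sharpness, and Section 4 constructs the extremal models. Section 5 contains two examples and Section 6 discusses limitations. Details on the examples, auxiliary results, and proofs are in Appendices A, B, and C.

## 2. Decision-making with monotone models

### 2.1. Decision rules and perturbations

Let $\mathbf D=(D_1,\dots,D_m)$ be the protected attributes, $\mathbf X$ the other covariates, and $Y=\mathfrak g(\mathbf D,\mathbf X)$ the predicted loss. We fix $\mathbf x$ and condition on $\mathbf X=\mathbf x$ throughout, so every object, including the weight function, may depend on $\mathbf x$. Write $F$ for the cdf of $Y$ and $q(u)=\mathrm{VaR}_u(Y)$ for its left-continuous quantile function. The standard normal cdf and density are $\Phi$ and $\phi$.

A weight $\gamma\in\Gamma:=L^2(0,1)$ defines the decision rule $\rho_\gamma(Y)=\int_0^1\gamma(u)\mathrm{VaR}_u(Y)\,du$. This rule is monotone and cash-additive, that is, a *distortion risk measure*, exactly when $\gamma$ belongs to
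$$\Gamma_+:=\Big\{\gamma\in\Gamma:\ \gamma\ge0,\ \int_0^1\gamma=1\Big\}.$$
Expected Shortfall $\mathrm{ES}_\alpha$ has weight $\mathbf 1_{\{u\ge\alpha\}}/(1-\alpha)$.

The non-cascading perturbations of [7] all have the form
$$D_i=T_i(Z_i),\qquad D_{i,\delta}=T_i\big((1+\delta)Z_i\big),$$
with $T_i$ non-decreasing. For the proportional perturbation, $Z_i=D_i$. For bounded and discrete attributes, $Z_i$ is the normal score of $D_i$, randomized at atoms, and $T_i=F_{D_i}^{-1}\circ\Phi$. In either case we call $\mathbf Z=(Z_1,\dots,Z_m)$ the vector of *scores*, and we write
$$Y=f(\mathbf Z),\qquad f(\mathbf z):=\mathfrak g\big(T_1(z_1),\dots,T_m(z_m),\mathbf x\big).$$

**Definition 2.1 (Monotone models).** $\mathcal M(F)$ is the set of Borel functions $f:\mathbb R^m\to\mathbb R$ that are non-decreasing in each coordinate and satisfy $f(\mathbf Z)\sim F$.

A model that decreases in $z_i$ is covered after replacing $Z_i$ by $-Z_i$. If the attributes are continuously distributed, every $f\in\mathcal M(F)$ comes from a prediction function. Our constructions are to be read in that case.

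For $\boldsymbol\delta\in\mathbb R^m$ put $Y_{\boldsymbol\delta}:=f((1+\delta_1)Z_1,\dots,(1+\delta_m)Z_m)$. We write $Y_\delta$ when all $\delta_i$ equal $\delta$.

**Definition 2.2 (Fairness and total sensitivity).** The sensitivity $\partial_{D_i}\rho_\gamma(Y)$ is the derivative of $\rho_\gamma(Y_{\boldsymbol\delta})$ in $\delta_i$ at $\boldsymbol\delta=\mathbf 0$. The rule $\rho_\gamma$ is *fair* if all $m$ sensitivities vanish. Its *total sensitivity* is
$$S_\gamma(f):=\sum_{i=1}^m\partial_{D_i}\rho_\gamma(Y).$$

Thus "fair" means multi-marginally fair in the sense of [7], at the given $\mathbf x$.

### 2.2. Sensitivities

**Assumption 2.3 (Gaussian scores).** Given $\mathbf X=\mathbf x$, we have $\mathbf Z\sim\mathcal N(\boldsymbol\mu,\Sigma)$ with $\Sigma$ positive definite.

Under the proportional perturbation this holds for non-degenerate jointly normal covariates. Under the normal-score perturbation it holds for arbitrary continuous margins joined by a non-degenerate Gaussian copula.

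**Assumption 2.4 (Regular loss).** The function $q$ is continuously differentiable on $(0,1)$ with $q'>0$. For some $\kappa\in(1/2,1)$, the function $\omega(u):=\min(u,1-u)^\kappa q'(u)$ is square-integrable.

Normal, lognormal, exponential, and finite-variance Pareto losses are regular.

**Proposition 2.5 (Sensitivity without smoothness).** *Let Assumptions 2.3 and 2.4 hold and let $f\in\mathcal M(F)$. Define*
$$\xi_i:=Z_i\big(\Sigma^{-1}(\mathbf Z-\boldsymbol\mu)\big)_i-1,\qquad s_i(u):=q'(u)\,\mathbb E\big[\xi_i\mathbf 1_{\{Y>q(u)\}}\big].$$
*Then $s_i$ is continuous and $|s_i|\le C\omega$, with $C$ independent of $f$. For all $\gamma\in\Gamma$ and $\mathbf a\in\mathbb R^m$,*
$$\frac{d}{dt}\rho_\gamma(Y_{t\mathbf a})\Big|_{t=0}=\sum_{i=1}^m a_i\int_0^1\gamma s_i .$$
*In particular, $S_\gamma(f)=\int_0^1\gamma s$ with $s:=\sum_i s_i$.*

**Remark 2.6.** We work from the definitions in [7] and use none of its closed-form sensitivities. The derivative of the normal-score perturbation is $Z_i\phi(Z_i)/f_{D_i}(D_i)$, and the formula in [7, Section 4.2] omits the factor $Z_i$. Also, our weights are functions of the rank $u$. For $m\ge2$ the adjusted weight in [7] generally depends on $\mathbf D$ itself. Such a weight does not define a law-invariant rule and is not considered here.

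## 3. A ceiling on marginally fair decisions

Define
$$\pi:=\mathbb P(Z_1\ge0,\dots,Z_m\ge0),\qquad y_0:=\mathrm{VaR}_{1-\pi}(Y).$$
For normal scores of continuous attributes, $\pi$ is the share of policyholders with covariates $\mathbf x$ who are on the costly side of the population median in every protected attribute.

**Definition 3.1 (Right-skewed loss).** The cdf $F$ is *right-skewed* if $k:=q\circ\Phi$ is convex.

This compares $F$ with the normal law in van Zwet's convex transform order [16]. It holds for normal and lognormal losses. As $-\log\Phi(-v)$ is convex, it also holds whenever $v\mapsto q(1-e^{-v})$ is convex, which covers exponential and Pareto losses. The condition concerns only $F$ and does not require $f$ to be convex.

**Theorem 3.2 (Premium ceiling).** *Let Assumption 2.3 hold, let $F$ be right-skewed, and let $f\in\mathcal M(F)$.*

i) *For all $\delta>0$ and $u\in(0,1)$,*
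$$\mathrm{VaR}_u(Y_\delta)\ \ge\ q(u)+\delta\big(q(u)-y_0\big).\tag{3.1}$$

ii) *If Assumption 2.4 also holds, then for every $\gamma\in\Gamma_+$,*
$$\sum_{i=1}^m\partial_{D_i}\rho_\gamma(Y)\ \ge\ \rho_\gamma(Y)-\mathrm{VaR}_{1-\pi}(Y).\tag{3.2}$$
*Hence every fair distortion risk measure satisfies*
$$\rho_\gamma(Y)\le\mathrm{VaR}_{1-\pi}(Y)\qquad\text{and}\qquad\mathbb P\big(Y>\rho_\gamma(Y)\big)\ge\pi .$$

Each unit of premium above $y_0$ thus creates at least one unit of total sensitivity. With a single centred score the ceiling is the median. Since $k$ is convex, the median is at most the mean, so a fair distortion premium then carries no positive risk margin. In general, a fair weight of total mass one that charges more than $y_0$ must take negative values.

**Theorem 3.3 (Sharpness).** *Let $F$ satisfy Assumption 2.4.*

i) *For every law of $\mathbf Z$ as in Assumption 2.3 and every $\zeta>0$, there are a continuous $f\in\mathcal M(F)$ and a bounded $\gamma\in\Gamma_+$ such that $\rho_\gamma$ is fair and $\rho_\gamma(Y)>y_0-\zeta$.*

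ii) *If $F$ is not right-skewed, there are a normal score $Z$ (with $m=1$), a model $f\in\mathcal M(F)$, and a bounded $\gamma\in\Gamma_+$ such that $\rho_\gamma$ is fair and $\rho_\gamma(Y)>y_0$.*

Among regular losses, the ceiling therefore holds for all Gaussian scores if and only if the loss is right-skewed.

Inequality (3.1) is a stochastic ordering, so it applies beyond distortion risk measures. For convex rules it also allows additive noise.

**Proposition 3.4 (Other decision rules).** *Suppose that (3.1) holds and $Y,Y_\delta\in L^2$. Let $\rho:L^2\to\mathbb R$ be law-invariant, monotone, and cash-additive.*

i) *If $\rho$ is positively homogeneous, then $\rho(Y_\delta)-\rho(Y)\ge\delta\big(\rho(Y)-y_0\big)$.*

ii) *If $\rho$ is convex and $\varepsilon\in L^2$ is independent of $\mathbf Z$, then*
$$\rho(Y_\delta+\varepsilon)-\rho(Y+\varepsilon)\ge\delta\big(\rho(Y+\varepsilon)-y_0-\rho(\varepsilon)\big).$$

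If the premium is differentiable in $\boldsymbol\delta$ at $\mathbf 0$ with zero gradient, it is therefore at most $y_0$ in case i) and at most $y_0+\rho(\varepsilon)$ in case ii).

**Proposition 3.5 (Other distributions).** *Let $f\in\mathcal M(F)$.*

i) *Under Assumptions 2.3 and 2.4, without any skewness condition, no $\gamma\in\Gamma_+$ that vanishes on $(0,1-\pi)$ gives a fair rule.*

ii) *Inequality (3.1) also holds if $\mathbf Z$ has an everywhere positive log-concave density and $v\mapsto q(1-e^{-v})$ is convex on $(0,\infty)$.*

## 4. Achieving the extreme sensitivities

In this section $\mathbf Z\sim\mathcal N(\mathbf 0,I_m)$, so that $\pi=2^{-m}$. Under the normal-score perturbation this is the case whenever the protected attributes are independent of each other and of $\mathbf X$, whatever their margins.

### 4.1. Extremal models

For $b>0$ define
$$e_b(\mathbf z):=\min_{i}\,(z_i+b)_+-\sum_{i=1}^m\big(\min(z_i,-b)^2-b^2\big).$$
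This function is continuous, non-decreasing, symmetric in its arguments, and onto $\mathbb R$. Its upper level sets are
$$\{e_b>y\}=\begin{cases}(y-b,\infty)^m,&y\ge0,\\[3pt]\big\{\mathbf z:\sum_i\min(z_i,-b)^2<mb^2-y\big\},&y<0.\end{cases}\tag{4.1}$$
The first are shifted orthants, and the second are orthants with rounded edges.

The level sets of $e_b$ are Lebesgue null, so the cdf $G_b$ of $e_b(\mathbf Z)$ is continuous and strictly increasing. For $p\in(0,1)$ put
$$U_b:=G_b\circ e_b,\qquad B_{b,p}:=\{U_b>1-p\}.$$
Then $\mathbb P(\mathbf Z\in B_{b,p})=p$, and the first case of (4.1) applies exactly when $p\le\Phi(b)^m$.

Let $b_0\approx0.84$ and, for $\delta>0$, $b_\delta$ be the positive solutions of
$$b_0\phi(b_0)=(1-b_0^2)\Phi(b_0),\qquad\frac{\phi(b_\delta)}{\Phi(b_\delta)}=\frac{\lambda\,\phi(\lambda b_\delta)}{\Phi(\lambda b_\delta)},\qquad\lambda:=\frac1{1+\delta}.$$
They exist and are unique by Lemma B.2, and they do not depend on $m$. A set $A\subset\mathbb R^m$ is *increasing* if $A+[0,\infty)^m=A$.

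**Theorem 4.1 (Dilations of increasing sets).** *Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_m)$ and $\delta>0$. Every increasing Borel set $A$ with $\mathbb P(\mathbf Z\in A)=p\in(0,1)$ satisfies*
$$\mathbb P\big((1+\delta)\mathbf Z\in A\big)\ \ge\ \mathbb P\big((1+\delta)\mathbf Z\in B_{b_\delta,p}\big).$$

The extremal sets are nested in $p$. They can therefore be the upper level sets of a single model, which is then extremal at all quantiles at once. This model and its reflection are
$$\underline f_b(\mathbf z):=q\big(U_b(\mathbf z)\big),\qquad\overline f_b(\mathbf z):=q\big(1-U_b(-\mathbf z)\big).$$
Both belong to $\mathcal M(F)$.

**Corollary 4.2 (Extreme perturbed losses).** *Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_m)$, let $F$ be any cdf, and let $\delta>0$. For all $f\in\mathcal M(F)$,*
$$\underline f_{b_\delta}\big((1+\delta)\mathbf Z\big)\ \le_{\rm st}\ Y_\delta\ \le_{\rm st}\ \overline f_{b_\delta}\big((1+\delta)\mathbf Z\big),$$
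*where $\le_{\rm st}$ is the usual stochastic order.*

This gives attained bounds on the perturbed value of every monotone law-invariant decision rule.

### 4.2. When fairness is possible, and at what cost

Define
$$J_m(p):=\mathbb E\big[(|\mathbf Z|^2-m)\mathbf 1_{\{\mathbf Z\in B_{b_0,p}\}}\big],$$
$$\underline s(u):=q'(u)J_m(1-u),\qquad\overline s(u):=-q'(u)J_m(u).$$
Since $\int_t^\infty(z^2-1)\phi(z)\,dz=t\phi(t)$, for $p\le\Phi(b_0)^m$ we have the closed form
$$J_m(p)=m\,t\,\phi(t)\,\Phi(-t)^{m-1},\qquad t=-\Phi^{-1}(p^{1/m}).\tag{4.2}$$
In particular, $\underline s$ changes sign from negative to positive at $u=1-2^{-m}$.

**Theorem 4.3 (Exact range of the sensitivity).** *Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_m)$, let Assumption 2.4 hold, and let $\gamma\in\Gamma_+$. Then*
$$\big\{S_\gamma(f):f\in\mathcal M(F)\big\}=\Big[\int_0^1\gamma\underline s,\ \int_0^1\gamma\overline s\Big].$$
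*The endpoints are attained by $\underline f_{b_0}$ and $\overline f_{b_0}$. Each interior point is attained by a continuous, strictly increasing, symmetric model. Moreover, $\rho_\gamma$ is fair for some $f\in\mathcal M(F)$ if and only if*
$$\int_0^1\gamma\underline s\ \le\ 0\ \le\ \int_0^1\gamma\overline s.\tag{4.3}$$

No skewness condition is needed here. Condition (4.3) involves only $\gamma$, $F$, and $m$. When it fails, an auditor can conclude that the rule is unfair without seeing the monotone prediction function. When it holds, these data cannot establish unfairness.

We now return to the optimization problem (P) of [7], with all $m$ fairness constraints, and minimize over the model as well.

**Corollary 4.4 (Least cost of fairness).** *In the setting of Theorem 4.3, suppose that $\int_0^1\gamma\underline s>0$.*

i) *There are $a\in\mathbb R$ and $\eta>0$ such that $\ell^*:=(\gamma-a-\eta\underline s)_+$ satisfies $\int_0^1\ell^*=1$ and $\int_0^1\ell^*\underline s=0$. The pair $(\ell^*,\underline f_{b_0})$ solves*
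$$\min_{\ell\in\Gamma_+,\ f\in\mathcal M(F)}\ \int_0^1(\gamma-\ell)^2\qquad\text{subject to $\rho_\ell$ being fair for $f$.}$$

ii) *If a signed weight $\ell\in\Gamma$ gives a fair rule for some $f\in\mathcal M(F)$, then*
$$\|\gamma-\ell\|_2\ \ge\ \frac{\int_0^1\gamma\underline s}{\big\|\max(|\underline s|,|\overline s|)\big\|_2}.$$

The optimal model in i) is the same for every $\gamma$. The case $\int_0^1\gamma\overline s<0$ reduces to this one on replacing $f(\mathbf z)$ by $-f(-\mathbf z)$ and $\gamma(u)$ by $\gamma(1-u)$. We do not claim that ii) is sharp.

## 5. Illustrations

**Example 5.1 (A linear Gaussian model).** In the numerical study of [7, Section 6], with the noise omitted, $Y=1+2x+D$ and $D\mid X=x\sim\mathcal N(3+x,3)$. Here $\pi=\Phi((3+x)/\sqrt3)$ and $y_0=1+2x$. The sensitivity is $\rho_\gamma(D)=\rho_\gamma(Y)-y_0$, so (3.2) is an equality. Averaging over $X$, any fair distortion premium is below the predicted loss for a share of at least $\mathbb P(D\ge0)=\Phi(1.5)\approx93\%$ of the portfolio.

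**Example 5.2 (Expected Shortfall).** Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_m)$ and let $Y$ be standard exponential. Then $\mathrm{ES}_\alpha(Y)=1-\log(1-\alpha)$ and $y_0=m\log2$. By Theorem 3.2, fairness requires
$$1-\alpha\ \ge\ e\,2^{-m}.$$

| Level $\alpha$ | 90% | 95% | 97.5% | 99% |
|---|---|---|---|---|
| Necessary number of attributes | $m\ge5$ | $m\ge6$ | $m\ge7$ | $m\ge9$ |

The constant $e$ is optimal. For each $c>e$ and all large $m$, Expected Shortfall at level $1-c2^{-m}$ is fair in some strictly increasing model (Appendix A). More protected attributes thus allow higher levels, although each one adds a constraint.

## 6. Conclusions

For monotone models with Gaussian scores and regular right-skewed losses, marginally fair distortion premiums can come arbitrarily close to $\mathrm{VaR}_{1-\pi}(Y)$ and cannot exceed it. Above that level, no construction can return a fair weight in $\Gamma_+$. For independent standard scores, one explicit model is the most favourable for every distortion risk measure whose sensitivity is necessarily positive.

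The results have several limitations. Assumption 2.4 excludes losses driven only by discrete attributes, although the bounds of Corollary 4.2 still apply to them when the scores are independent and standard. Additive noise is covered only for convex rules. We do not treat cascade sensitivity, weights that depend on $\mathbf D$, or the changes of measure in [10]. The exact range of the sensitivity for correlated or non-centred scores remains open.

## Appendix A. Additional details on Example 5.2

We use the functions $r$ and $\psi$ of Lemma B.2. Define $\Psi$ by $\Psi(-\log\Phi(-t))=t\,r(t)$. Since $r'=r(r-t)$, the derivative of $\Psi$ at this point is $1+\psi(t)$, which lies in $[0,2]$ for $t\ge-b_0$. Also $\Psi(\log2)=0$ and $\Psi'(\log2)=1$.

Let $\gamma$ be the weight of $\mathrm{ES}_\alpha$ with $1-\alpha=c2^{-m}$. For large $m$ we have $c2^{-m}\le\Phi(b_0)^m$. Then $q'(u)=1/(1-u)$ and (4.2) give
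$$\int_0^1\gamma\underline s=\frac1{1-\alpha}\int_0^{1-\alpha}\frac{J_m(p)}{p}\,dp=\frac1c\int_0^c m\,\Psi\Big(\log2-\frac{\log y}{m}\Big)dy .$$
The last integrand is bounded by $2|\log y|$ in absolute value and tends to $-\log y$. So the expression tends to $1-\log c$, which is negative for $c>e$.

The model $f(\mathbf z)=k(z_1)$ has $s(\Phi(v))=vk'(v)$. Hence $\int_0^1\gamma\overline s\ge S_\gamma(f)>0$ when $\alpha\ge1/2$. For large $m$, zero is thus an interior point of the interval in Theorem 4.3. It is attained by a strictly increasing symmetric model, whose $m$ sensitivities are equal and therefore zero.

## Appendix B. Auxiliary results

We use two published inequalities. Let $A,B\subset\mathbb R^m$ be Borel sets of positive probability under the law of $\mathbf Z$, let $\lambda\in(0,1)$, and suppose that $C=\lambda A+(1-\lambda)B$ is Borel. If $\mathbf Z$ is Gaussian, the Ehrhard–Borell inequality [2, 3] states that
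$$\Phi^{-1}\big(\mathbb P(\mathbf Z\in C)\big)\ge\lambda\Phi^{-1}\big(\mathbb P(\mathbf Z\in A)\big)+(1-\lambda)\Phi^{-1}\big(\mathbb P(\mathbf Z\in B)\big).\tag{B.1}$$
The case of a general mean and covariance follows from the standard one, because affine maps preserve convex combinations. If $\mathbf Z$ has a log-concave density, the Prékopa–Leindler inequality [13] gives
$$\mathbb P(\mathbf Z\in C)\ge\mathbb P(\mathbf Z\in A)^\lambda\,\mathbb P(\mathbf Z\in B)^{1-\lambda}.\tag{B.2}$$

**Lemma B.1.** *Under Assumption 2.3, let $L_{\boldsymbol\delta}$ be the density of the law of $((1+\delta_i)Z_i)_i$ with respect to the law of $\mathbf Z$, evaluated at $\mathbf Z$. For every $\beta\in[1,\infty)$, as $\boldsymbol\delta\to\mathbf 0$,*
$$\Big\|L_{\boldsymbol\delta}-1-\sum_i\delta_i\xi_i\Big\|_\beta=O(|\boldsymbol\delta|^2).$$
*In particular, $\mathbb E\xi_i=0$.*

*Proof.* If $\varphi$ is the density of $\mathbf Z$, then
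$$L_{\boldsymbol\delta}=\frac{\varphi\big((Z_i/(1+\delta_i))_i\big)}{\varphi(\mathbf Z)\prod_i(1+\delta_i)}.$$
Its gradient at $\mathbf 0$ is $(\xi_i)_i$. Its logarithm is a quadratic polynomial in $\mathbf Z$ whose coefficients are smooth in $\boldsymbol\delta$ and vanish at $\mathbf 0$. For $|\boldsymbol\delta|\le\delta_0\le1/2$, its second derivatives in $\boldsymbol\delta$ are therefore bounded by $C(1+|\mathbf Z|^4)e^{C\delta_0|\mathbf Z|^2}$. This bound is in $L^\beta$ for small $\delta_0$, and Taylor's formula gives the estimate. The last claim follows from $\mathbb EL_{\boldsymbol\delta}=1$. ∎

**Lemma B.2.** *Let $r(t):=\phi(t)/\Phi(-t)$ and $\psi(t):=t(r(t)-t)$.*

i) *The function $\psi$ is strictly increasing and less than $1$. The equation $\psi(t)=-1$ has the unique solution $t=-b_0<0$.*

ii) *Let $\delta>0$ and $\lambda=1/(1+\delta)$. The function $\theta(t):=\lambda r(\lambda t)/r(t)$ is strictly decreasing. It equals $1$ exactly at $t=-b_\delta$, and $b_0<b_\delta<(1+\delta)b_0$.*

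*Proof.* i) The number $r(t)-t$ is the mean excess of a standard normal variable over $t$. It is thus the mean of the density proportional to $e^{-tv-v^2/2}$ on $v>0$. These densities strictly decrease with $t$ in likelihood ratio order. So $r(t)-t$ is positive and strictly decreasing, and $\psi$ is strictly increasing on $(-\infty,0]$.

For $t>0$, rescaling shows that $\psi(t)$ is the mean of the density proportional to $e^{-v-v^2/(2t^2)}$ on $v>0$. These densities strictly increase with $t$ in likelihood ratio order and lie strictly below the standard exponential in that order. So on $(0,\infty)$ the function $\psi$ is positive, strictly increasing, and less than $1$.

Finally, $\psi(0)=0$ and $\psi(t)\le-t^2$ for $t\le0$, so $\psi=-1$ has exactly one root, which is negative. The equation $\psi(-b)=-1$ rearranges to the one defining $b_0$.

ii) Since $(\log r)'(t)=r(t)-t$,
$$\log\theta(t)=-\int_\lambda^1\frac{1+\psi(at)}{a}\,da.$$
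By i), this is strictly decreasing in $t$, negative at $t=-b_0$, and positive at $t=-b_0/\lambda$. The equation $\theta(-b)=1$ is the one defining $b_\delta$. ∎

**Lemma B.3.** *Let $\nu_0,\nu$ be probability measures on $\mathbb R$, let $c>0$, and let $\vartheta\in(0,1]$. Suppose that $\nu(H)\ge c\,\nu_0(H)^\vartheta$ for all increasing $H\subset\mathbb R$. Then the product measures satisfy $\nu^m(A)\ge c^m\nu_0^m(A)^\vartheta$ for all increasing Borel $A\subset\mathbb R^m$.*

*Proof.* Let $a:\mathbb R\to[0,1]$ be non-decreasing. Put $M(y)=\nu_0(a>y)$ and $N(y)=\int_0^yM$. As $M$ is non-increasing, $yM(y)\le N(y)$. Integrating over those $y\in(0,1)$ with $M(y)>0$ and using $\vartheta\le1$, we obtain
$$\int a^\vartheta d\nu\ \ge\ c\int\vartheta\,(yM(y))^{\vartheta-1}M(y)\,dy\ \ge\ c\int\vartheta N^{\vartheta-1}M\,dy\ =\ c\Big(\int a\,d\nu_0\Big)^\vartheta .$$
The first step applies the hypothesis inside $\int a^\vartheta d\nu=\int_0^1\vartheta y^{\vartheta-1}\nu(a>y)\,dy$.

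We now use induction on $m$. The sections $A_z=\{\mathbf z':(\mathbf z',z)\in A\}$ are increasing sets, and $a(z)=\nu_0^{m-1}(A_z)$ is non-decreasing. Hence
$$\nu^m(A)=\int\nu^{m-1}(A_z)\,\nu(dz)\ge c^{m-1}\int a^\vartheta d\nu\ge c^m\nu_0^m(A)^\vartheta.\qquad∎$$

**Lemma B.4.** *Let $W_n\to W$ almost surely, where $W_n$ and $W$ have continuous cdfs $G_n$ and $G$. For each $u\in(0,1)$, we have $\mathbf 1_{\{G_n(W_n)>u\}}\to\mathbf 1_{\{G(W)>u\}}$ almost surely.*

*Proof.* Weak convergence to a continuous cdf is uniform, so $G_n(W_n)\to G(W)$ almost surely. The limit equals $u$ with probability zero. ∎

## Appendix C. Proofs

Throughout, $\lambda=1/(1+\delta)$.

**Proof of Proposition 2.5.** By the Cauchy–Schwarz inequality and Assumption 2.4,
$$|q(u)-q(1/2)|\le C\min(u,1-u)^{1/2-\kappa}.$$
So $Y$ has a finite moment of some order above two. By Lemma B.1 and Hölder's inequality, $Y_{\boldsymbol\delta}\in L^2$ for small $\boldsymbol\delta$.

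Let $\beta=1/(1-\kappa)$. If $\mathbb EW=0$, Hölder's inequality applied to the event $\{Y>q(u)\}$ and to its complement gives
$$q'(u)\,\big|\mathbb E[W\mathbf 1_{\{Y>q(u)\}}]\big|\le\|W\|_\beta\,\omega(u).\tag{C.1}$$
Taking $W=\xi_i$ gives the bound on $s_i$. Continuity of $s_i$ holds because $Y$ has no atoms.

Put $p_t(u)=\mathbb P(Y_{t\mathbf a}>q(u))=\mathbb E[L_{t\mathbf a}\mathbf 1_{\{Y>q(u)\}}]$, so that $p_0(u)=1-u$. By Lemma B.1 and (C.1), for small $t$,
$$q'(u)\,|p_t(u)-p_0(u)|\le C|t|\,\omega(u),\qquad q'(u)\,\partial_tp_t(u)\big|_{t=0}=\sum_ia_is_i(u).\tag{C.2}$$

Let $h(p)=\int_{1-p}^1\gamma$. The Choquet representation of $\rho_\gamma$ gives
$$\rho_\gamma(Y_{t\mathbf a})-\rho_\gamma(Y)=\int_{\mathbb R}\big[h(\mathbb P(Y_{t\mathbf a}>y))-h(\mathbb P(Y>y))\big]dy=\int_0^1\big[h(p_t(u))-h(1-u)\big]q'(u)\,du.$$
The second equality uses that the laws of $Y_{t\mathbf a}$ and $Y$ are equivalent, so the first integrand vanishes outside the range of $q$.

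Let $\mathsf M\gamma\in L^2$ be the uncentred Hardy–Littlewood maximal function of $\gamma$. By (C.2), the last integrand divided by $t$ is dominated by $C\omega\,\mathsf M\gamma\in L^1$. At each Lebesgue point of $\gamma$, this quotient tends to $\gamma(u)\sum_ia_is_i(u)$. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.2.** i) Let $v_0=\Phi^{-1}(1-\pi)$, so that $y_0=k(v_0)$. The set $A=\{f>y\}$ is increasing. Hence
$$\{Y_\delta>y\}=\{\mathbf Z\in\lambda A\},\qquad\lambda A=\lambda A+(1-\lambda)[0,\infty)^m.$$
Whenever $\mathbb P(Y>y)>0$, inequality (B.1) gives
$$\Phi^{-1}\big(\mathbb P(Y_\delta>y)\big)\ge\lambda\,\Phi^{-1}\big(\mathbb P(Y>y)\big)-(1-\lambda)v_0.\tag{C.3}$$

Let $w=\Phi^{-1}(u)$ and $v=w+\delta(w-v_0)$, so that $w=\lambda v+(1-\lambda)v_0$. If $y<k(v)$, then $\mathbb P(Y>y)>\Phi(-v)$, and (C.3) yields $\mathbb P(Y_\delta>y)>\Phi(-w)=1-u$. Therefore $\mathrm{VaR}_u(Y_\delta)\ge k(v)$.

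By convexity, $k(w)\le\lambda k(v)+(1-\lambda)y_0$. This rearranges to $k(v)\ge k(w)+\delta(k(w)-y_0)$, which proves (3.1).

ii) Integrating (3.1) against $\gamma$ gives $\rho_\gamma(Y_\delta)-\rho_\gamma(Y)\ge\delta(\rho_\gamma(Y)-y_0)$. Divide by $\delta$ and apply Proposition 2.5 with $\mathbf a=(1,\dots,1)$ to obtain (3.2). The last claim follows from $\mathbb P(Y>y_0)=\pi$. ∎

**Proof of Theorem 3.3.** i) Let $H(\mathbf c)=\mathbb P(\mathbf Z>\mathbf c)$, with the inequality taken coordinatewise. The function $H$ is smooth and $\partial_iH<0$. Differentiating the perturbed probability of this orthant and using Lemma B.1, we find
$$I_i(\mathbf c):=\mathbb E\big[\xi_i\mathbf 1_{\{\mathbf Z>\mathbf c\}}\big]=-c_i\,\partial_iH(\mathbf c).\tag{C.4}$$
The map $(I_1,\dots,I_m)$ vanishes at $\mathbf 0$, and its Jacobian there is diagonal with positive entries. By the inverse function theorem, there is a smooth curve $\mathbf c(t)$, $|t|\le t_0$, with
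$$\mathbf c(0)=\mathbf 0,\qquad c_i'(t)>0,\qquad I_i(\mathbf c(t))=t\quad\text{for all }i.$$
Extend each $c_i$ to an increasing homeomorphism of $\mathbb R$.

Let $e(\mathbf z)=\min_ic_i^{-1}(z_i)$, so that $\{e>t\}=\{\mathbf z>\mathbf c(t)\}$. The cdf $G(t)=1-H(\mathbf c(t))$ of $e(\mathbf Z)$ is continuous and strictly increasing, with $G(0)=1-\pi$. So $f=q\circ G\circ e$ is a continuous member of $\mathcal M(F)$, and
$$s_i(G(t))=t\,q'(G(t))\qquad\text{for }|t|\le t_0.$$
Near $1-\pi$, all the $s_i$ thus coincide. They are negative to the left of $1-\pi$ and positive to its right. A suitable mixture of the uniform densities on two short intervals, one on each side, gives a fair rule. Its premium tends to $y_0$ as the intervals shrink to $1-\pi$.

ii) The function $k$ is continuously differentiable, has $k'>0$, and is not convex. So there are $v_0\ne v_1$ with
$$\Delta:=k(v_1)-k(v_0)-k'(v_1)(v_1-v_0)>0.$$
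Take $Z\sim\mathcal N(-v_0,1)$ and $f(z)=k(z+v_0)$. Then $y_0=k(v_0)$, and (C.4) gives $s(\Phi(v))=(v-v_0)k'(v)$.

For small $\tau>0$ let $v_2=v_0-\tau(v_1-v_0)$. Place mass $\tau k'(v_2)$ at $\Phi(v_1)$ and mass $k'(v_1)$ at $\Phi(v_2)$. The integral of $s$ against this measure is zero. The integral of $q-y_0$ is
$$\tau k'(v_2)\big(k(v_1)-k(v_0)\big)+k'(v_1)\big(k(v_2)-k(v_0)\big)=\tau k'(v_0)\Delta+o(\tau)>0.$$
Fix such a $\tau$ and normalize the measure. Replace its atoms by uniform densities on shrinking intervals. Since $s$ is continuous and has strictly opposite signs at the two atoms, the proportions can be chosen to keep $\int\gamma s=0$, and they converge to the original ones. By continuity of $q$, the premium exceeds $y_0$ once the intervals are short enough. ∎

**Proof of Proposition 3.4.** Let $U$ be a uniform variable that is a function of $\mathbf Z$, and put $W=y_0+(1+\delta)(q(U)-y_0)$. By (3.1), law invariance, and monotonicity, $\rho(Y_\delta+\varepsilon)\ge\rho(W+\varepsilon)$, where $\varepsilon=0$ in case i).

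In case i), $\rho(W)=y_0+(1+\delta)(\rho(Y)-y_0)$, which gives the claim. In case ii), we have $q(U)+\varepsilon=\lambda(W+\varepsilon)+(1-\lambda)(y_0+\varepsilon)$. Convexity gives
$$\rho(Y+\varepsilon)\le\lambda\rho(Y_\delta+\varepsilon)+(1-\lambda)\big(y_0+\rho(\varepsilon)\big).$$
Multiply by $1+\delta$ and rearrange. ∎

**Proof of Proposition 3.5.** i) Inequality (C.3) does not use convexity of $k$. With $u=\Phi(w)$ it reads
$$\mathbb P(Y_\delta>q(u))\ge\Phi\big(-\lambda w-(1-\lambda)v_0\big),$$
with equality at $\delta=0$. Differentiating at $\delta=0$ and using (C.2) gives $s(u)\ge q'(u)\phi(w)(w-v_0)$. This is positive for $u>1-\pi$, so $S_\gamma(f)>0$.

ii) Let $\tilde k(v)=q(1-e^{-v})$, $w=-\log(1-u)$, $v_0=-\log\pi$, and $v=w+\delta(w-v_0)$. Suppose first that $v>0$. For $y<\tilde k(v)$ we have $\mathbb P(Y>y)>e^{-v}$, and (B.2) gives $\mathbb P(Y_\delta>y)>e^{-\lambda v}\pi^{1-\lambda}=1-u$. We conclude by convexity of $\tilde k$, as in Theorem 3.2.

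If $v\le0$, then $w\le(1-\lambda)v_0$. As $\tilde k$ is convex and non-decreasing, $\tilde k(0+)$ is finite and $\tilde k(w)\le\lambda\tilde k(0+)+(1-\lambda)y_0$. The right side of (3.1) is then at most $\tilde k(0+)=\operatorname{ess\,inf}Y$. This equals $\operatorname{ess\,inf}Y_\delta$, because the two laws are equivalent. ∎

**Proof of Theorem 4.1.** Let $\nu_0=\mathcal N(0,1)$ and $\nu=\mathcal N(0,\lambda^{-2})$. Write $b=b_\delta$ and $B=B_{b,p}$. We must show that $\nu^m(A)\ge\nu^m(B)$.

*Case 1: $p\le\Phi(b)^m$.* Here $B=(t,\infty)^m$ with $t\ge-b$. By Lemma B.2, $\vartheta:=\theta(t)$ lies in $(0,1]$. We have
$$\frac{d}{dy}\big[\log\Phi(-\lambda y)-\vartheta\log\Phi(-y)\big]=r(y)\big(\vartheta-\theta(y)\big),$$
which is negative for $y<t$ and positive for $y>t$. So the ratio $\nu(y,\infty)/\nu_0(y,\infty)^\vartheta$ attains its minimum $c$ at $y=t$. It follows that $\nu(H)\ge c\,\nu_0(H)^\vartheta$ for all increasing $H\subset\mathbb R$, where the case $H=\mathbb R$ is obtained by letting $y\to-\infty$. Lemma B.3 gives
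$$\nu^m(A)\ge c^mp^\vartheta=\nu(t,\infty)^m=\nu^m(B).$$

*Case 2: $p>\Phi(b)^m$.* The density $R=d\nu/d\nu_0$ is $R(z)=\lambda e^{(1-\lambda^2)z^2/2}$. We flatten it to the right of $-b$ and set
$$\tilde\nu(dz):=R(\min(z,-b))\,\nu_0(dz).$$
The equation defining $b$ says that $R(-b)\Phi(b)=\Phi(\lambda b)$, that is, $\tilde\nu(-b,\infty)=\nu(-b,\infty)$. So $\tilde\nu$ is a probability measure, and $\min(z,-b)$ has the same law under $\tilde\nu$ and $\nu$. By (4.1), membership of $B$ depends only on the variables $\min(z_i,-b)$. Hence
$$\tilde\nu^m(B)=\nu^m(B).\tag{C.5}$$

The density of $\nu-\tilde\nu$ is zero on $(-\infty,-b]$, negative on $(-b,b)$, and positive on $(b,\infty)$. Its integral is zero, so $\tilde\nu\le_{\rm st}\nu$. Coupling the coordinates monotonically and using that $A$ is increasing, we get
$$\nu^m(A)\ge\tilde\nu^m(A).\tag{C.6}$$

Finally, the density $\tilde R=d\tilde\nu^m/d\nu_0^m$ is a strictly increasing function of $\sum_i\min(z_i,-b)^2$. By (4.1), $B=\{\tilde R<c'\}$ for a constant $c'$. Since $\nu_0^m(A)=\nu_0^m(B)$,
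$$\tilde\nu^m(A)-\tilde\nu^m(B)=\int(\mathbf 1_A-\mathbf 1_B)(\tilde R-c')\,d\nu_0^m\ge0.$$
Together with (C.5) and (C.6), this proves the claim. ∎

**Proof of Corollary 4.2.** Fix $y$, and let $A=\{f>y\}$, $p=1-F(y)$, and $b=b_\delta$. If $p\in\{0,1\}$, all three variables exceed $y$ with probability $p$, by equivalence of the Gaussian laws. Otherwise $\{\underline f_b>y\}=B_{b,p}$, and Theorem 4.1 gives the lower bound.

For the upper bound, the set $-A^c$ is increasing and has probability $1-p$. When $f=\overline f_b$, it equals $\{U_b\ge p\}$, which is $B_{b,1-p}$ up to a null set. Apply Theorem 4.1 to $-A^c$ and use the symmetry of $\mathbf Z$. ∎

**Proof of Theorem 4.3.** Let $\xi=\sum_i\xi_i=|\mathbf Z|^2-m$, and let $A$ be an increasing Borel set of probability $p\in(0,1)$. With $L_\delta=L_{(\delta,\dots,\delta)}$, Theorem 4.1 states that
$$\mathbb E\Big[\frac{L_\delta-1}{\delta}\mathbf 1_A(\mathbf Z)\Big]\ge\mathbb E\Big[\frac{L_\delta-1}{\delta}\mathbf 1_{B_{b_\delta,p}}(\mathbf Z)\Big].$$
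Let $\delta\downarrow0$. By Lemma B.1, $(L_\delta-1)/\delta\to\xi$ in $L^1$. By Lemma B.2, $b_\delta\to b_0$, so Lemma B.4 applies to $e_{b_\delta}(\mathbf Z)\to e_{b_0}(\mathbf Z)$. We obtain $\mathbb E[\xi\mathbf 1_A(\mathbf Z)]\ge J_m(p)$.

The variable $\xi$ is even in $\mathbf Z$ and has mean zero. Applying the last inequality to $-A^c$ therefore gives $\mathbb E[\xi\mathbf 1_A(\mathbf Z)]\le-J_m(1-p)$. With $A=\{f>q(u)\}$, the two bounds become
$$\underline s\le s\le\overline s\qquad\text{for every }f\in\mathcal M(F).\tag{C.7}$$
The level sets identified in the preceding proof show that $s=\underline s$ for $\underline f_{b_0}$ and $s=\overline s$ for $\overline f_{b_0}$. As $\gamma\ge0$, this proves the bounds on $S_\gamma$ and their attainment.

For the interior points, let $\tau\in[0,1]$ and define
$$e^\tau(\mathbf z):=(1-\tau)e_{b_0}(\mathbf z)-\tau e_{b_0}(-\mathbf z)+\tau(1-\tau)\sum_iz_i.$$
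Each $e^\tau$ is continuous, symmetric, non-decreasing, and onto $\mathbb R$. For $\tau\in(0,1)$ it is strictly increasing in each coordinate. Its level sets are therefore null for every $\tau\in[0,1]$, and the cdf $G^\tau$ of $e^\tau(\mathbf Z)$ is continuous and strictly increasing.

The models $f^\tau=q\circ G^\tau\circ e^\tau$ lie in $\mathcal M(F)$ and run from $\underline f_{b_0}$ to $\overline f_{b_0}$. By Lemma B.4, their functions $s$ depend continuously on $\tau$ at each $u$. They are dominated by $C\omega$, so $\tau\mapsto S_\gamma(f^\tau)$ is continuous and takes every intermediate value.

A fair rule has $S_\gamma(f)=0$, so (4.3) is necessary. Conversely, (4.3) gives a $\tau$ with $S_\gamma(f^\tau)=0$. The model $f^\tau$ is symmetric, so its $m$ sensitivities are equal and all vanish. ∎

**Proof of Corollary 4.4.** i) Consider the convex differentiable function
$$K(a,\eta)=a+\frac12\int_0^1(\gamma-a-\eta\underline s)_+^2.$$
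We claim that it tends to infinity along every ray from the origin. Take a direction $(a,\eta)\ne(0,0)$. If $a+\eta\underline s<0$ on a set of positive measure, then $K$ grows quadratically along the ray. Otherwise $a>0$, because $\underline s$ takes both signs, and $K$ grows at least linearly.

Thus $K$ has a minimizer $(a,\eta)$. The first-order conditions are $\int\ell^*=1$ and $\int\ell^*\underline s=0$. Hence $\ell^*\in\Gamma_+$, and $\rho_{\ell^*}$ is fair for the symmetric model $\underline f_{b_0}$.

For every $\ell\in\Gamma_+$ we have $(\ell^*-\gamma+a+\eta\underline s)(\ell-\ell^*)\ge0$ pointwise. Integrating gives
$$\int_0^1(\ell^*-\gamma)(\ell-\ell^*)\ge-\eta\int_0^1\ell\,\underline s.\tag{C.8}$$
The choice $\ell=\gamma$ shows that $\eta>0$, since $\int\gamma\underline s>0$ and so $\ell^*\ne\gamma$. If $\rho_\ell$ is fair for some $f\in\mathcal M(F)$, then $\int\ell\underline s\le0$ by (4.3). The right side of (C.8) is then non-negative, and
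$$\|\ell-\gamma\|_2^2\ge\|\ell^*-\gamma\|_2^2+\|\ell-\ell^*\|_2^2.$$

ii) Fairness gives $\int\ell s=0$. By (C.7) and the Cauchy–Schwarz inequality,
$$\int_0^1\gamma\underline s\le\int_0^1\gamma s=\int_0^1(\gamma-\ell)s\le\|\gamma-\ell\|_2\,\big\|\max(|\underline s|,|\overline s|)\big\|_2.\qquad∎$$
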